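# Certifying topological features in regression on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hacquard et al. (2022) regress on the first $p$ Laplace–Beltrami eigenfunctions of a closed $d$-manifold with a total persistence penalty. Their bounds guarantee that, with $n\gg p^2$ samples, the estimate does not overstate the persistence of the regression function. We ask how far $n$ can be lowered, over all estimators that keep such a guarantee uniformly and still recover the persistence of one fixed Morse target with distinct critical values. We assume a uniform design, bounded regression functions and Gaussian noise of known variance.

The answer depends on an integer $q$, read off from the homological degrees in the barcode of the target. If $2q\ne d$, the necessary and sufficient condition is $n/p^{\min(1,2q/d)}\to\infty$. If $2q=d$, the threshold lies between two polylogarithmic fractions of $p$, and on surfaces it is $p/\log p$ up to a factor $(\log\log p)^2$. In dimension three, for instance, the threshold is $p^{2/3}$ for loops and $p$ for a second connected component.

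## 1. Introduction

In regression on a manifold $\mathcal M$, one often wants an estimate whose peaks, loops and voids can be trusted. Hacquard et al. (2022) pursue this goal by expanding the estimate on $p$ Laplace eigenfunctions and penalizing its total persistence $\chi$. For a Morse regression function $f$ in this span with boundedly many bars, their oracle inequality gives
$$\chi(\hat f)\le\chi(f)+O_P(p/\sqrt n).$$
They conclude that their guarantee calls for a sample size of order at least $p^2$. We study what sample size this kind of guarantee really requires.

The usual route to inference on persistence goes through the uniform norm and the stability theorem of Cohen-Steiner et al. (2007); see Bubenik et al. (2010) and Fasy et al. (2014). With $p$ eigenfunctions, the uniform error of least squares is of order $\sqrt{p\log p/n}$, so this route asks for $n\gg p\log p$ in every homological degree. Henneuse (2024) goes beyond uniform approximation and obtains minimax bottleneck rates for piecewise Hölder signals. Our question is one-sided, in the spirit of Donoho (1988). We show that its answer depends on the degree, and can be polynomially smaller than the number of coefficients.

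The reason is that a bar can be shortened by changing the function along a thin membrane, so certifying the bar means ruling out all such membranes. One-dimensional membranes resemble the hidden lattice paths of Arias-Castro et al. (2008), Berger and Peres (2013) and Chatterjee and Zeitouni (2018). We borrow two ideas from that literature: the multiscale unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), and the iterated quadratic statistics of Chatterjee and Zeitouni, which were inspired by Lacoin (2010). Here we need membranes of every dimension, realized in the eigenbasis without any new critical point. We also need to show that every way of shortening a bar leaves a comparable trace.

Section 2 sets up the model. Section 3 defines the requirements and the estimator. Section 4 states the lower and upper bounds, and Section 5 proves them.

## 2. Motivation

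### 2.1 Laplace eigenbasis regression

Let $\mathcal M$ be a smooth closed connected Riemannian manifold of dimension $d$, with normalized volume $\pi$. Let $(\Phi_j)$ be an orthonormal eigenbasis of the Laplacian, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Set
$$E_p=\operatorname{Span}(\Phi_1,\dots,\Phi_p),\qquad \omega=\sqrt{\lambda_p}\asymp p^{1/d}.$$
We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i\sim\pi$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent, and $\sigma>0$ is known. The function $f$ belongs to the set $\mathcal F_p$ of Morse functions in $E_p$ with $\|f\|_\infty\le B$, for a known $B$. Throughout, $p=p_n\to\infty$.

We will use the Bernstein inequality $\|\nabla f\|_\infty\le C\omega\|f\|_\infty$ for $f\in E_p$ (Filbir and Mhaskar, 2010).

### 2.2 Total persistence

Homology is taken over a field. Fix a set of degrees $I\subset\{0,\dots,d-1\}$. For a Morse function $f$, let
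$$\chi(f)=\sum_{k\in I}\int_{-\infty}^{\max f}\dim H_k(\{f<t\})\,dt,$$
and put $\chi(0)=0$. This is the total length of the bars with degree in $I$, infinite bars being cut at $\max f$. Taking all degrees gives the penalty of Hacquard et al.

Each critical point gives exactly one endpoint of a bar. A bar of degree $k$ is born at a point of index $k$ and, if it is finite, dies at a point of index $k+1$. The stability theorem says that the bottleneck distance between two barcodes is at most the uniform distance between the functions. It has the following consequence.

**(S)** Suppose that the critical values of $f^\star$ are distinct and at least $\Delta_0$ apart. Let $f$ be Morse, with as many critical points as $f^\star$ and with $\|f-f^\star\|_\infty<\Delta_0/2$. Then the barcode of $f$ is that of $f^\star$, with the $j$-th critical value of $f^\star$ replaced by the $j$-th critical value of $f$.

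Indeed, every bar of $f^\star$ is matched, and the matched bars use up all the critical points of $f$.

## 3. Methodology

### 3.1 Two requirements

**Definition 1.** A sequence of possibly randomized estimators $\hat f$ is *honest* if, for every $\epsilon>0$,
$$\sup_{f\in\mathcal F_p}\mathbb P_f\big(\chi(\hat f)>\chi(f)+\epsilon\big)\to0.$$
It is *faithful at* $f^\star$ if $\chi(\hat f)\to\chi(f^\star)$ in $\mathbb P_{f^\star}$-probability.

Each requirement alone is met by a constant estimator. When $n\gg p^2$, the bounds of Hacquard et al. give both, with honesty restricted to functions that have boundedly many bars. Our lower bound holds even under that restriction.

### 3.2 Contrasting homological degrees

**Definition 2.** The *order* of a bar of degree $k$ is $k$ if the bar is infinite, and $\max(k,d-1-k)$ if it is finite. We write $q(f)$ for the largest order of a bar of $f$ with degree in $I$, and set $q(f)=0$ if there is no such bar.

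The intuition is as follows. The birth of a bar is witnessed by a $k$-cycle in a sublevel set. Its survival is witnessed by a linked $(d-1-k)$-cycle in a superlevel set. To block a $q$-cycle and all its small displacements, one needs a membrane of dimension $d-q$. In $E_p$, such a membrane has thickness about $1/\omega$, hence volume about $p^{-q/d}$.

The average size of the residuals reveals this volume once $n\gg p^{2q/d}$. If $2q<d$, nothing does better. If $2q>d$, two random membranes hardly meet, and a membrane stays hidden until $n\gg p$.

### 3.3 The estimator

Fix $q\in\{0,\dots,d-1\}$, split the sample into two halves, and let $J_n\to\infty$ slowly.

From the first half, form the pilot $h=\sum_{j\le J_n}\tilde\theta_j\Phi_j$, where $\tilde\theta_j$ is the empirical mean of $Y\Phi_j(X)$. On the second half, set $W_i=1$ if $|Y_i-h(X_i)|$ exceeds the median of $|\varepsilon_1|$, and $W_i=-1$ otherwise. Given $h$,
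$$\mathbb E[W_i\mid X_i]=\Gamma\big(|f-h|(X_i)\big),\tag{1}$$
where $\Gamma$ is continuous and strictly increasing, with $0\le\Gamma(u)\le Cu^2$.

We return $\hat f=h$ if both of the following hold, and $\hat f=0$ otherwise.

- The pilot is Morse, $q(h)\le q$ and $\|h\|_\infty\le B$. Its Lipschitz constant and its number of critical points are at most $J_n$.
- The test of Lemma 6 accepts the hypothesis that the $W_i$ are fair signs.

## 4. Theoretical guarantees

**Assumption 1.** The target $f^\star$ is a Morse function in $E_{p_0}$ for some fixed $p_0$. Its critical values are distinct, and $\|f^\star\|_\infty<B$.

Define $n_-(p)$ and $n_+(p)$ as follows.

| | $n_-(p)$ | $n_+(p)$ |
|---|---|---|
| $2q<d$ | $p^{2q/d}$ | $p^{2q/d}$ |
| $2q=d=2$ | $p/\big(\log p\,(\log\log p)^2\big)$ | $p/\log p$ |
| $2q=d\ge4$ | $p/(\log p)^{q+1}$ | $p/\sqrt{\log p}$ |
| $2q>d$ | $p$ | $p$ |

### 4.1 A lower bound at every target

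**Theorem 1.** *Let $f^\star$ satisfy Assumption 1, with $q=q(f^\star)\ge1$. For every $\kappa\ge1$ there is $\epsilon>0$ such that, for all large $p$, all $n\le\kappa\,n_-(p)$ and every statistic $T$,*
$$\mathbb P_{f^\star}\big(T<\chi(f^\star)-\epsilon\big)+\sup_f\mathbb P_f\big(T>\chi(f)+\epsilon\big)\ge\frac12 .$$
*The supremum is over those $f\in\mathcal F_p$ that have as many critical points as $f^\star$.*

The statistic may depend on $f^\star$. The theorem applies in particular to the persistence of either penalized estimator of Hacquard et al., however it is tuned.

### 4.2 An upper bound

**Theorem 2.** *Fix $q\in\{0,\dots,d-1\}$ and suppose that $n/n_+(p)\to\infty$. With a tuning that does not depend on the target, the estimator of Section 3.3 is honest. At every $f^\star$ that satisfies Assumption 1 and has $q(f^\star)\le q$, it is faithful and converges to $f^\star$ in $C^2$, in probability.*

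Applying Theorem 1 along subsequences gives the following.

**Corollary 3.** *Let $f^\star$ satisfy Assumption 1, and let $q=q(f^\star)$.*

1. *If $2q\neq d$, an honest estimator that is faithful at $f^\star$ exists if and only if $n/p^{\min(1,2q/d)}\to\infty$.*
2. *Such an estimator exists for some sequence $p_n$ with $n=o(p_n)$ if and only if $2q\le d$.*

On a circle, $q=0$ and $p$ may grow arbitrarily fast. On a surface, with all degrees counted, every target with a saddle has $q=1$. In dimension three, a target with a bar of degree one has threshold $p^{2/3}$ for $I=\{1\}$, while a target with two local minima has threshold $p$ for $I=\{0\}$.

### 4.3 Theoretical prospects

We do not determine the exact logarithmic factor when $2q=d$. Theorem 2 uses the known noise law, and the thresholds below $p$ may change when that law is unknown. We make no claim of computational efficiency, and we leave open whether a penalized estimator can reach these thresholds.

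## 5. Proofs for Section 4

Constants $c,C>0$ may change from line to line and never depend on $n$ or $p$. We write $O(L^{-\infty})$ for a quantity that is $O(L^{-R})$ for every $R$.

### 5.1 Proof of Theorem 1

Put $m=d-q\ge1$. Let $L=2^K$ be large, and let $\Lambda=\{x\in\mathbb Z^m:|x|_\infty\le L\}$. Define
$$G=\begin{cases}L^{m-q}&\text{if }m>q,\\ K\log^2K&\text{if }m=q=1,\\ K^{q+1}&\text{if }m=q\ge2,\\ 1&\text{if }m<q.\end{cases}$$
When $L\asymp\omega$, we have $n_-(p)\asymp L^d/G$. We first build a random graph that has little overlap with any given one.

**Lemma 1.** *There is a random map $Z:\mathbb R^m\to\mathbb R^q$, with $Z(0)=0$ and $\frac1{4q}$-Lipschitz coordinates, with the following property. For every $\zeta:\Lambda\to\mathbb R^q$, the number of hits*
$$N(\zeta)=\#\{x\in\Lambda:|Z(x)-\zeta(x)|_\infty\le1\}$$
*satisfies $\mathbb E\exp(cN(\zeta)/G)\le3/2$.*

**Proof.** Let $\psi(x)=\prod_i(1-|x_i|)_+$, and let the $U_{j,v}$ be independent and uniform on $[-\frac12,\frac12]^q$. Set
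$$\tilde Z(x)=\sum_{j=0}^K\sum_{v\in\mathbb Z^m}2^js_j\,U_{j,v}\,\psi(2^{-j}x-v),\qquad Z=\tilde Z-\tilde Z(0).$$
The Lipschitz condition holds as soon as $\sum_js_j$ is at most a small constant.

*All cases except $m=q=1$.* Let $x\in\Lambda$ be at sup-distance $\rho\ge1$ from $\{0,x_1,\dots,x_{i-1}\}\subset\Lambda$. Take $j=\max(0,\lfloor\log_2\rho\rfloor-1)$. Some tent of level $j$ is at least $2^{-m}$ at $x$ and vanishes on that set. Given all the other coefficients, $x$ is therefore a hit with probability at most $C(2^js_j)^{-q}$.

Sum this bound over $x$, using the bound $1$ when $\rho=0$. The result is at most $CiG'$, where
$$G'=\sum_{j\le K}2^{j(m-q)}s_j^{-q}.$$
By induction, $\mathbb EN^t\le t!\,(CG')^t$, which gives the claim with $G'$ in place of $G$. Finally, $G'\le CG$ for the choices
$$s_j=c2^{-(K-j)/(2q)}\ \ (m>q),\qquad s_j=c/K\ \ (m=q),\qquad s_j=c2^{-j/(2q)}\ \ (m<q).$$

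*The case $m=q=1$.* Let $s_j$ be $c/(K\log K)$ times the largest power of two dividing $j+1$. Then $\sum_j s_j\le Cc$. Moreover, any $\ell$ consecutive levels include one with $s_j\ge c\ell/(2K\log K)$.

Write $Z(x)=\langle A_x,U\rangle$, where $U$ collects the finitely many relevant coefficients. For $S=\{x_1<\dots<x_t\}\subset\{1,\dots,L\}$, let $D(S)$ be the $t$-volume spanned by the vectors $A_x$, $x\in S$. Sections of codimension $t$ of a unit cube have volume at most $2^{t/2}$ (Ball, 1989). Hence
$$\mathbb P(\text{every }x\in S\text{ is a hit})\le C^t/D(S).$$

Put $x_0=0$, $g_i=x_i-x_{i-1}$ and $g_{t+1}=\infty$. Let $i$ be the first index with $g_i\le g_{i+1}$, and write $x=x_i$, $x'=x_{i-1}$, $g=g_i$. Let $\rho$ be the distance from $x'$ to $(S\cup\{0\})\setminus\{x,x'\}$, capped at $L$. Then $g\le\rho$. We claim that
$$\frac{D(S)}{D(S\setminus\{x\})}\ge c\,\frac{g\,(1+\log(\rho/g))}{K\log K}.\tag{2}$$
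The left side is the distance from $A_x$ to the span of the other vectors. It is at least $|\langle A_x,u\rangle|/\|u\|$ for any $u$ orthogonal to them.

If $\rho<12g$, use a single tent as above, since $x$ is at distance at least $g$ from the other points.

Otherwise, choose the level $j$ with the largest $s_j$ subject to $g\le2^j\le\rho/3$. Interpolate $y\mapsto y-x'$ at the nodes of $2^j\mathbb Z$ within $2^{j+1}$ of $x'$, with value zero at the other nodes. The resulting function equals $g$ at $x$ and vanishes on the rest of $S\cup\{0\}$. Its coefficient vector $u$ has norm at most $5/s_j$. This proves (2).

Now remove $x$ and repeat. The chosen index drops by at most one at each step, so there are at most $4^t$ possible sequences of indices. Given $i$ and $S\setminus\{x\}$, the number $\rho$ is determined, and
$$\sum_{g\le\rho}\frac1{g(1+\log(\rho/g))}\le C\log K.$$
Thus $\sum_{|S|=t}1/D(S)\le(CG)^t$. The number $N_+$ of positive hits therefore satisfies $\mathbb E(1+u)^{N_+}\le\sum_t(CGu)^t$ for $u\geq 0$. The same holds for negative hits, and the Cauchy–Schwarz inequality concludes. ∎

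Next we turn each graph into an element of the model. The difficulty is that truncating an eigenfunction expansion usually creates many small bars.

**Lemma 2.** *There are $\tau_0>0$ and a dyadic $L\asymp\omega$ with the following property. Fix $\tau\in(0,\tau_0]$. For large $p$, each realization $Z$ from Lemma 1 gives a function $f_Z\in\mathcal F_p$, with as many critical points as $f^\star$, such that*
$$\chi(f_Z)=\chi(f^\star)-\tau+o(1),\qquad\|f_Z-f^\star\|_\infty\le\tau+o(1).$$
*Moreover, for any two realizations $Z$ and $Z'$,*
$$\int|f_Z-f^\star|\,|f_{Z'}-f^\star|\,d\pi\le\frac{C\tau^2}{L^d}\sum_{x\in\Lambda}(1+|Z(x)-Z'(x)|)^{-q-1}+O(L^{-\infty}).\tag{3}$$
*All bounds are uniform in $Z$ and $Z'$, and $C$ does not depend on $\tau$.*

**Proof.** Take a bar of order $q$ with degree in $I$. Either it is born at a point of index $q$, and we set $\varsigma=-1$, or it dies at a point of index $m$, and we set $\varsigma=1$. In Morse coordinates $z=(x,y)\in\mathbb R^m\times\mathbb R^q$ at that point,
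$$\varsigma f^\star=\text{const}-|x|^2+|y|^2\qquad\text{on }\{|x|\le3b,\ |y|_\infty\le3b\},$$
for some $b\le1$.

*Step 1: a band-limited membrane.* Let $\varphi>0$ be a Schwartz probability density on $\mathbb R^{m+1}$ with compactly supported Fourier transform. For instance, normalize $|\varphi_0|^2*|\varphi_0|^2$ with $\hat\varphi_0\in C_c^\infty$. For $i\le q$, let $v_i$ be the convolution of $\varphi$ with $(x,t)\mapsto\operatorname{sgn}(t-Z_i(x))$. Differentiating the sign function gives
$$|v_i|<1,\qquad\partial_tv_i>0,\qquad|\nabla_xv_i|\le\tfrac1{4q}\,\partial_tv_i.\tag{4}$$
The function $1-v_i^2$ and all its derivatives are bounded, and they decay faster than any power of $|t-Z_i(x)|$, uniformly in $Z$. In particular, the unique zero $t_i$ of $v_i(0,\cdot)$ is bounded. Set
$$u_i(x,y)=v_i(Lx,Ly_i+t_i),\qquad w=\prod_{i=1}^q(1-u_i^2).$$
Then $u_i(0)=0$, and the spectrum of $w$ lies in a ball of radius $CL$. For every $R$,
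$$0\le w\le C_R(1+|Ly-Z(Lx)|)^{-R}.\tag{5}$$

*Step 2: no new critical point.* Let $a(x)\in[0,1]$ be smooth, equal to $1$ near $0$, and supported in $\{|x|<b\}$. Take $\tau_0$ so small that $\tau_0|x\cdot\nabla a|\le|x|^2$. We claim that $F=-|x|^2+|y|^2-\tau aw$ satisfies
$$|\nabla F(z)|\ge c|z|.\tag{6}$$

Suppose first that $|y_i|=|y|_\infty\ge|x|$ and $z\ne0$. Integrating (4) along the segment from $0$ to $z$ shows that $u_i(z)$ has the sign of $y_i$. The two terms of
$$\partial_{y_i}F=2y_i+2\tau a\,u_i\,\partial_{y_i}u_i\prod_{l\ne i}(1-u_l^2)$$
therefore cannot cancel, and $|\nabla F|\ge2|y|_\infty$.

Suppose next that $|y|_\infty<|x|$. Let $V=(x,\beta)$, with $\beta_i=-x\cdot\nabla_xu_i/\partial_{y_i}u_i$. Then $|\beta_i|\le|x|/(4q)$ and $V\cdot\nabla w=0$. Hence
$$V\cdot\nabla F\le-2|x|^2+\tfrac12|x|^2+|x|^2=-\tfrac12|x|^2.$$
Since $|V|\le2|x|$, this proves (6). Note also that $\nabla F(0)=0$ and $F(0)=-\tau$.

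*Step 3: projection on $E_p$.* Let $\theta(y)\in[0,1]$ be smooth, equal to $1$ on $\{|y|_\infty\le b\}$, and supported in $\{|y|_\infty<2b\}$. Extend $g=a\theta w$ by zero to $\mathcal M$. By the decay in Step 1, $g-aw=O(L^{-\infty})$ in $C^2$ on the chart.

Choose $L\in[c_1\omega,2c_1\omega)$, with $c_1$ small. We claim that the orthogonal projection $\Pi_p$ on $E_p$ satisfies
$$\|g-\Pi_pg\|_{C^2}=O(L^{-\infty}).\tag{7}$$
Multiply $w$ by a fixed positive Schwartz function with compact spectrum, and divide $a\theta$ by the same function. Fourier inversion then writes $g$ as a superposition of the functions $e^{i\xi\cdot z}a_1(z)$, $|\xi|\le CL$, with total weight $O(L^d)$. Here $a_1$ is a fixed smooth function with compact support.

Let $j>p$. For small $c_1$, the Riemannian norm of $\xi$ satisfies $|\xi|_z^2\le\lambda_j/2$. Therefore
$$e^{i\xi\cdot z}a_1=(\lambda_j-\Delta)\frac{e^{i\xi\cdot z}a_1}{\lambda_j-|\xi|_z^2}+\lambda_j^{-1/2}e^{i\xi\cdot z}a_2,$$
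where $a_2$ is supported in the support of $a_1$ and is bounded in $C^\infty$, uniformly in $\xi$ and $j$. The first term is orthogonal to $\Phi_j$. Iterating gives $|\langle g,\Phi_j\rangle|\le C_R\lambda_j^{-R}$ for every $R$. Since $\|\Phi_j\|_{C^2}$ grows polynomially in $j$, (7) follows.

*Step 4: the barcode.* Define $f_Z=f^\star-\varsigma\tau\Pi_pg$. Outside the chart, $f_Z-f^\star=O(L^{-\infty})$ in $C^2$. The critical points there persist, and no others appear.

In the chart, $\varsigma f_Z=\text{const}+F+e$, with $\|e\|_{C^2}=O(L^{-\infty})$. By (6), every critical point lies in the ball $|z|\le L^{-4}$, and $H=\nabla^2F(0)$ satisfies $\|H^{-1}\|\le C$. Since $\|F\|_{C^3}\le CL^3$, the map $z\mapsto z-H^{-1}\nabla(F+e)(z)$ is a contraction of that ball. So there is exactly one critical point in the chart. It is nondegenerate, and the critical value has moved by $-\varsigma\tau+o(1)$.

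Take $\tau_0<\min(1,\Delta_0/3,B-\|f^\star\|_\infty)$. By (S), the chosen bar is shortened by $\tau+o(1)$, and all other endpoints move by $o(1)$. This includes the maximum, since the modified point has index less than $d$. Finally, (3) follows from (5), (7) and the Lipschitz bound on $Z-Z'$. ∎

We can now prove Theorem 1. Let $\bar{\mathbb P}=\mathbb E_Z\mathbb P_{f_Z}$, and let $Z'$ be an independent copy of $Z$. For Gaussian noise,
$$\mathbb E_{f^\star}\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_{f^\star}}\Big)^2=\mathbb E\Big(\int e^{(f_Z-f^\star)(f_{Z'}-f^\star)/\sigma^2}d\pi\Big)^n.$$
By (3) and the bound $n\le C\kappa L^d/G$, this is at most
$$(1+o(1))\,\mathbb E\exp\Big(\frac{C\kappa\tau^2}{G}\sum_{v\in\mathbb Z^q}(1+|v|)^{-q-1}N(Z'+v)\Big).$$
The weights are summable. Take $\tau=c/\sqrt\kappa$ with $c$ small, condition on $Z'$, and apply Jensen's inequality and Lemma 1. For large $p$ the second moment is at most $2$. The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_{f^\star}$ is then at most $1/2$.

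Set $\epsilon=\tau/3$. For large $p$, the inequality $T\ge\chi(f^\star)-\epsilon$ implies $T>\chi(f_Z)+\epsilon$ for every $Z$. The theorem follows. ∎

### 5.2 Proof of Theorem 2

Throughout, $r>0$ is smaller than a constant depending on $\mathcal M$. Call a closed set $A\subset\mathcal M$ *$r$-avoidable* if at least one of the following holds.

- **(A1)** $A$ is a finite disjoint union of compact sets of diameter at most $r$.
- **(A2)** There is a triangulation of $\mathcal M$, with simplices of diameter at most $r$, such that $A$ misses the $q$-skeleton of its barycentric subdivision.

The first lemma is a one-sided stability bound that allows arbitrary changes on an avoidable set.

**Lemma 3.** *Let $f$ and $h$ be Morse, with $q(h)\le q$ and $2r\operatorname{Lip}(h)<\tau$. Suppose that $h$ has at most $J$ bars. If $A=\{|f-h|\ge\tau\}$ is $r$-avoidable, then $\chi(h)\le\chi(f)+4J\tau$.*

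**Proof.** Fix $t$, and a degree $k\in I$ in which $h$ has a bar. Let $U\subset U'\subset V'\subset V$ be the open sublevel sets of $h$ at the levels $t-2\tau$, $t-\tau$, $t+\tau$ and $t+2\tau$. Then
$$U'\setminus A\subset\{f<t\}\subset V'\cup A.$$
We prove two statements.

(i) Every $k$-cycle in $U$ is homologous in $U'$ to a cycle that avoids $A$.

(ii) A $k$-cycle in $V'$ that bounds in $V'\cup A$ also bounds in $V$.

*Under (A1).* Write $A=\bigsqcup A_l$. Then
$$H_k(U',U'\setminus A)=\bigoplus_lH_k(U',U'\setminus A_l).$$
If $A_l$ misses the cycle, the corresponding component of its class is zero. Otherwise $A_l$ lies in a closed ball $D\subset U'$ of radius $r$. The component then factors through $H_k(U',U'\setminus D)$, which is zero because $k<d$. This gives (i).

For (ii), take the union of $V'$ with those $A_l$ that meet its closure. This set lies in $V$, and it is open and closed in $V'\cup A$.

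*Under (A2).* Let $T^{(k)}$ be the $k$-skeleton of the triangulation. It avoids $A$, because $k\le q$. The closed simplices that meet $U$ lie in $U'$, so simplicial approximation gives (i).

If $h$ has no finite bar of degree $k$, then $H_k(V')\to H_k(\mathcal M)$ is injective, and (ii) follows. Otherwise $d-1-k\le q$. So $A$ misses the dual complex $D$, spanned by the barycenters of the simplices of dimension greater than $k$. There is a deformation retraction $(R_s)_{s\in[0,1]}$ of $\mathcal M\setminus D$ onto $T^{(k)}$ that preserves each closed simplex.

Let $P\subset V$ be the union of the closed simplices that meet $\{h\le t+\tau\}$. Choose a continuous $s:\mathcal M\to[0,1]$, equal to $0$ near that set and to $1$ outside $P$. The map $z\mapsto R_{s(z)}(z)$, extended by the identity on $V'$, sends $V'\cup A$ continuously into $P\cup T^{(k)}$. The cycle thus bounds in $P\cup T^{(k)}$. It then bounds in $P$, which contains every $(k+1)$-simplex of that complex. This gives (ii).

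*Conclusion.* Together, (i) and (ii) yield
$$\dim H_k(\{f<t\})\ge\operatorname{rank}\big(H_k(U)\to H_k(V)\big).$$
In both cases, every closed ball of radius $r$ contains a point outside $A$, so $\max f\ge\max h-2\tau$. Integrating over $t<\max f$, we lose at most $4\tau$ from each bar of $h$. ∎

We now describe the sets that are not avoidable. Until the end of the proof of Lemma 6, constants may depend on $r$.

Cover $\mathcal M$ by finitely many smooth charts parametrized by $[0,1]^d$, so that every ball of radius $4r$ lies in one chart. Divide each chart into $L^d$ cells of diameter at most $r/(2\omega)$, with $L\asymp\omega$. Identify cells with points of $\mathbb Z^d$, and write $|\cdot|$ for the sup norm. A path is a sequence of cells at successive distances at most $1$.

Write $D^\delta$ for the closed $\delta$-neighborhood of a set $D$. Put $A^+=A^{r/(2\omega)}$, and call a cell *active* if it meets $A^+$.

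**Lemma 4.** *For large $p$, every closed set $A$ that is not $r$-avoidable has the following properties.*

*(a) $\pi(A^+)\ge c\omega^{-q}$.*

*(b) Some chart contains a path of active cells of diameter at least $L'=\lfloor cL\rfloor$.*

*(c) If $d=2q$, the active cells of some chart satisfy*
$$\sum_{|y-y'|>10}|y-y'|^{-q}\ge cL^q\log L.$$

**Proof.** Since (A1) fails, $A$ contains arbitrarily fine chains of points whose ends are more than $r$ apart. Stopping such a chain when it first exceeds distance $r$ from its start gives (b).

For (a) and (c) we displace a skeleton at random, following the averaging idea of Federer and Fleming (1960). Fix a smooth triangulation of mesh at most $r/4$, and let $S$ be the $q$-skeleton of its barycentric subdivision. Fix finitely many vector fields $V_i$ that span every tangent space.

For $\rho\le r$, take a maximal $\rho$-separated set $(z_l)$. Take cutoffs $\psi_l\in[0,1]$, equal to $1$ on $B(z_l,\rho)$ and supported in $B(z_l,2\rho)$, with $|\nabla\psi_l|\le C/\rho$. With independent $U_{l,i}$ uniform on $[-1,1]$, set
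$$\Theta_\rho(z)=\exp_z\Big(c_0\rho\sum_{l,i}\psi_l(z)U_{l,i}V_i(z)\Big).$$
For small $c_0$, this is a $2$-bi-Lipschitz diffeomorphism that moves points by at most $\rho$. Each $\Theta_\rho(z)$ has density at most $C\rho^{-d}$.

Let $S'$ be a $2$-bi-Lipschitz image of $S$, and let $\delta\le\rho$. The set $S'\cap B(z_l,\rho)$ is covered by $C(\rho/\delta)^q$ balls of radius $\delta/2$ centered in it. Hence, for any closed set $D$,
$$\mathbb P\big(\Theta_\rho(S'\cap B(z_l,\rho))\text{ meets }D\big)\le C(\rho/\delta)^q\rho^{-d}\,\pi\big(D^\delta\cap B(z_l,2\rho)\big).\tag{8}$$
Taking $\rho=r$ and summing over $l$ shows that
$$\text{if every realization of }\Theta_r(S)\text{ meets }D,\text{ then }\pi(D^\delta)\ge c\delta^q.\tag{9}$$
Since (A2) fails, (9) applies to $D=A$. This gives (a).

Now let $d=2q$ and $\omega^{-1/2}\le\rho\le r$. Call $z_l$ *heavy* if
$$\pi(A^+\cap B(z_l,2\rho))\ge c_1(\rho/\omega)^q.$$
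Let $D$ be the union of the closed $\rho$-balls around the heavy points. Suppose that some realization $S'=\Theta_r(S)$ misses $D$. By (8), each event "$\Theta_\rho(S'\cap B(z_l,\rho))$ meets $A$" then has probability at most $Cc_1$. Each of these events shares variables with boundedly many others.

The local lemma (Erdős and Lovász, 1975) says that events of probability at most $1/(4M)$, with dependency degree at most $M$, can all fail together. For small $c_1$, some $\Theta_\rho(S')$ therefore misses $A$. This would give (A2), a contradiction.

So (9) applies to $D$ with $\delta=\rho$, and there are at least $c\rho^{-q}$ heavy points. Each of their balls $B(z_l,2\rho)$ meets at least $c(\rho L)^q$ active cells of one chart, and these balls have bounded overlap. Over all charts, at least $cL^q(\rho L)^q$ active pairs thus satisfy $10<|y-y'|\le C\rho L$.

Multiply by $(\rho L)^{-q}$ and sum over dyadic $\rho$. The total is at least $cL^q\log L$, and each pair receives weight at most $C|y-y'|^{-q}$. This proves (c). ∎

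When $d=2q$, we use quadratic statistics on a box of radius $\ell\ge200$ in $\mathbb Z^d$, with the kernel
$$k_\ell(y,y')=\frac{a_0\,\mathbb 1\{|y-y'|>10\}}{\ell^q\sqrt{\log\ell}\;|y-y'|^q}.$$

**Lemma 5.** *There is $a_0=a_0(d)>0$ with the following property. Let $(Q_y)$ be variables indexed by the box, with means $\mu_y\in[0,2]$ and variances at most $1$. Suppose that subfamilies at distance greater than $4$ are independent. Then $T=\sum k_\ell(y,y')Q_yQ_{y'}$ satisfies*
$$\mathbb ET=\sum k_\ell(y,y')\mu_y\mu_{y'},\qquad\operatorname{Var}T\le(1+\mathbb ET)/3.$$

**Proof.** The formula for the mean follows from independence. Write $k=k_\ell$ and $\xi=Q-\mu$, so that
$$T-\mathbb ET=\langle\xi,k\xi\rangle+2\langle\xi,k\mu\rangle.$$
Suppose that $|y-y'|>10$ and $|z-z'|>10$. The moment $\mathbb E\,\xi_y\xi_{y'}\xi_z\xi_{z'}$ vanishes unless $z,z'$ are within distance $4$ of $y,y'$, in some order. In that case it is a product of two covariances. Since $\sum_{y'}k(y,y')^2\le Ca_0^2\ell^{-d}$, the first term has variance at most $Ca_0^2$.

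The second term has variance at most $C\langle\mu,k^2\mu\rangle$, where $k^2$ is the matrix square. For $|y-y'|\le10$, the Cauchy–Schwarz inequality gives $k^2(y,y')\le Ca_0^2\ell^{-d}$.

For $|y-y'|>10$, every $z$ is at distance at least $|y-y'|/2$ from $y$ or from $y'$. Also $\sum_{z\ne y}|z-y|^{-q}\le C\ell^q$. Together these give $k^2(y,y')\le Ca_0k(y,y')$.

Hence $\operatorname{Var}T\le Ca_0(1+\mathbb ET)$ for $a_0\le1$, and we take $a_0$ small. ∎

For $\eta:\mathcal M\to[0,1]$, let $\mathbb Q_\eta$ be the law of $\lfloor n/2\rfloor$ independent pairs $(X_i,W_i)$, with $X_i\sim\pi$, $W_i=\pm1$ and $\mathbb E[W_i\mid X_i]=\eta(X_i)$.

**Lemma 6.** *Fix $r$ and suppose that $n/n_+(p)\to\infty$. There are randomized tests such that*
$$\mathbb Q_0(\text{reject})+\sup_\eta\mathbb Q_\eta(\text{accept})\to0.$$
*The supremum is over all $\eta$ such that $\eta\ge r$ on $A^{r/\omega}$, for some closed set $A$ that is not $r$-avoidable.*

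**Proof.** *The case $2q<d$.* By Lemma 4(a), $\mathbb EW_i\ge c\omega^{-q}$ under every alternative. Threshold the mean of the $W_i$ at half this value. By Chebyshev's inequality, the errors are $O(\omega^{2q}/n)$.

*Reduction to counts.* In the other cases, keep a Poisson$(n/4)$ number of the observations. Enough are available with probability tending to one. In each chart, count the observations with $W_i=1$ in each cell, and thin the counts to compensate for unequal cell volumes. Within a chart, this gives independent variables
$$N_y\sim\text{Poisson}(\alpha(1+\eta_y)),\qquad\alpha\asymp n/p,$$
where $\eta_y\in[0,1]$ is the average of $\eta$ over the cell. On active cells, $\eta_y\ge r$. We test in each chart and reject if any of these tests rejects.

*The case $2q>d$.* Here $\alpha\to\infty$. Call $y$ open if $N_y>\alpha(1+r/2)$. Reject if some self-avoiding path of $L'$ cells is at least half open. Under the null, this has probability at most
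$$L^d\,3^{dL'}\,2^{L'}(C/\alpha)^{L'/2}\to0.$$
Under an alternative, each active cell fails to be open with probability at most $C/\alpha$. Lemma 4(b) and Markov's inequality conclude.

*Reduction to prescribed means.* Now let $d=2q$, and thin further so that $\alpha\le1$. For each possible set $\gamma$ of active cells, we are free to choose one vector $\eta^\gamma$ with $0\le\eta^\gamma\le r\mathbb 1_\gamma$, and to test against these finitely many vectors only.

To see this, note that for every prior on these vectors, the likelihood ratio is nondecreasing in the counts. So is the Bayes test. Nondecreasing randomized tests form a compact convex set. By the minimax theorem, one of them is minimax for the finite problem. By stochastic domination, its power can only increase when $\eta\ge\eta^\gamma$.

Extend the counts to $\mathbb Z^d$ by simulated null counts, and put
$$Q^0_y=\frac{N_y-\alpha}{\sqrt{2\alpha}},\qquad\delta_0=r\sqrt{\alpha/2}<1.$$
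These variables are independent, with variances at most $1$. The mean of $Q_y^0$ is $\delta_0$ when $\eta_y=r$.

*The case $2q=d\ge4$.* Take $\eta^\gamma=r\mathbb 1_\gamma$, and apply Lemma 5 to $Q^0$ with $\ell=L$. Under the null, $\mathbb ET=0$. Under the alternative, Lemma 4(c) gives $\mathbb ET\ge c\alpha\sqrt{\log L}\to\infty$. Chebyshev's inequality concludes.

*The case $2q=d=2$.* We iterate the quadratic statistic, adapting the scheme of Chatterjee and Zeitouni (2018) to Poisson counts and undirected paths. For integers $\ell_i\ge200$, put $R_i=\ell_0\cdots\ell_{i-1}$, with $R_0=1$, and define
$$Q^{i+1}_x=\sum_{|y-\ell_ix|\le\ell_i,\ |y'-\ell_ix|\le\ell_i}k_{\ell_i}(y,y')\,Q^i_yQ^i_{y'}.$$
The variable $Q^i_x$ depends only on the counts within $2R_i$ of $R_ix$, which gives the independence required in Lemma 5. Its mean is nonnegative and homogeneous in $\eta$, of degree $2^i$.

Let $\gamma$ be a path given by Lemma 4(b). Consider the following property.

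**(P$_i$)** For every $z\in\gamma$, there is $\eta$ with $0\le\eta\le r\mathbb 1_\gamma$, supported within $R_i$ of $z$, such that $\max_x\mathbb E_\eta Q^i_x=\delta_i$ and $\operatorname{Var}_{t\eta}Q^i_x\le1$ for all $x$ and all $t\in[0,1]$.

Property (P$_0$) holds. Assume (P$_i$), with $\delta_i\le2$ and $R_{i+1}\le L'$.

Follow $\gamma$ from $z_1=z$ to a point at distance at least $R_{i+1}/2$. For $u<\lfloor\ell_i/100\rfloor$, let $z_{u+1}$ be the last point of this walk at distance $20R_i$ from $z_u$. Then
$$20R_i\le|z_u-z_v|\le20R_i|u-v|\qquad(u\ne v).$$
Let $\eta$ be the sum of the vectors that (P$_i$) provides at these points. Their supports are disjoint and lie within $R_{i+1}$ of $z$. Each $Q^i_y$ is affected by at most one of them. Lemma 5 therefore applies under every $t\eta$ with $t\in[0,1]$.

The mean $\delta_i$ is attained at points $y_u$ with $|y_u-z_u/R_i|\le3$. These satisfy $14\le|y_u-y_v|\le26|u-v|$. They all lie in the box of $Q_x^{i+1}$ when $x$ is a lattice point nearest to $z/R_{i+1}$. Hence
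$$\max_x\mathbb E_\eta Q^{i+1}_x\ge\frac{a_0\delta_i^2}{\ell_i\sqrt{\log\ell_i}}\sum_{u\ne v}\frac1{26|u-v|}\ge c_2\,\delta_i^2\sqrt{\log\ell_i}.\tag{10}$$
By scaling $\eta$ down, we can make the maximum equal to any positive $\delta_{i+1}$ not exceeding the right side. All variances at level $i+1$ are then at most $(1+\delta_{i+1})/3$. In particular, (P$_{i+1}$) holds if $\delta_{i+1}\le2$.

While $\delta_i<1$, take $\delta_{i+1}=2\delta_i$ and $\ell_i=\lceil\exp(C/\delta_i^2)\rceil$, with $C$ large. Let $j$ be the first index with $\delta_j\ge1$. Since $\alpha\log L\to\infty$,
$$\log R_j\le C\sum_{i\ge0}4^{-i}\delta_0^{-2}=o(\log L).$$
Make one last step, with $\ell_j=\lfloor L'/R_j\rfloor\to\infty$ and $\delta_{j+1}=c_2\sqrt{\log\ell_j}\to\infty$. Only boundedly many of the $Q_x^{j+1}$ involve cells of the chart. Reject if one of them exceeds $\delta_{j+1}/2$. By Chebyshev's inequality, both errors are $O(1/\delta_{j+1})$. ∎

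We can now prove Theorem 2. By a diagonal argument, Lemma 6 remains true along some sequence $r=r_n\to0$. Choose $\tau_n\to0$ and $J_n\to\infty$ such that
$$\Gamma(\tau_n/2)\ge r_n,\qquad\tau_n\ge\sqrt{r_n},\qquad J_n\le\min(p,\ \log n,\ \tau_n^{-1/2}).$$

*Honesty.* Let $f\in\mathcal F_p$, and condition on a pilot $h$ that meets the first requirement of Section 3.3. For any other pilot, $\hat f=0$. Put $A=\{|f-h|\ge\tau_n\}$.

If $A$ is $r_n$-avoidable, Lemma 3 applies for large $n$ and gives $\chi(h)\le\chi(f)+4\sqrt{\tau_n}$.

Otherwise, the Bernstein inequality gives $|f-h|\ge\tau_n-CBr_n\ge\tau_n/2$ on $A^{r_n/\omega}$. By (1) and Lemma 6, the test rejects with probability tending to one, uniformly in $f$ and $h$. In that event $\hat f=0$.

*Faithfulness.* Under $f^\star$, each $\tilde\theta_j$ is unbiased, with variance $O(1/n)$. Since $p_0\le J_n\le\log n$ for large $n$,
$$\|h-f^\star\|_{C^2}=O_P\big((\log n)^C/\sqrt n\big).$$
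With probability tending to one, $h$ is then Morse, with as many critical points as $f^\star$. By (S), it meets the first requirement of Section 3.3, and $\chi(h)\to\chi(f^\star)$ in probability.

Finally, $\eta=\Gamma(|f^\star-h|)$ satisfies
$$n\int\eta^2\,d\pi\le Cn\|h-f^\star\|_\infty^4\to0$$
in probability. So $\mathbb Q_\eta$ approaches $\mathbb Q_0$ in total variation, and the test accepts with probability tending to one. Hence $\hat f=h$ with probability tending to one. ∎
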